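# What Aggregate Feedback Reveals: A Sharp Law Between Compression and Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shared-predictor methods for Federated Learning (FL) let stateless clients compress the difference between their update and a vector broadcast by the server. They are motivated in part by privacy, since the server needs only the sum of the decoded messages. We determine what such sums reveal when the server chooses the predictor and aggregation is perfectly secure. For every scale-equivariant contractive compressor, deterministic or independently randomized, the space splits into one hidden subspace and several blocks. For generic updates, the sums reveal exactly the total update and the unordered list of client updates in each block. If a message carries $k$ real numbers, the hidden dimension plus the number of blocks is at most $k$, and this is tight. In particular, every quantizer that sends bits and one scale reveals the complete list of updates. Without scale equivariance, all but $k$ dimensions of each update are still determined up to a discrete ambiguity. For deterministic quantizers, polynomially many non-adaptive rounds expose all coordinates, each up to a permutation of the clients. For Top-$k$, we give an exact and efficient reconstruction.

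## I. Introduction

In FL, a server and $N$ clients minimize

$$f(x)=\frac1N\sum_{n=1}^N f_n(x),\qquad x\in\mathbb R^d,$$

where only Client $n$ knows $f_n$. Uplink bandwidth is scarce, so updates are compressed. Biased compressors are usually paired with error feedback, which keeps state for every client [2].

Ortega, Huang, Li and Jafarkhani [1] proposed two methods, CAFe and CAFe-S, that remove this state. The server broadcasts a predictor $p$, and a client with update $g_n$ uploads $\mathcal C(g_n-p)$. One stated motivation is that the server no longer tracks individual clients. Indeed, both methods use the messages only through

$$S_g(p)=\sum_{n=1}^N\mathcal C(g_n-p). \tag{1}$$

This suggests a strong form of privacy: let a secure aggregator compute (1) and release nothing else. Without compression, the server then learns $\sum_n g_n$ and nothing more, whichever predictors it sends. We ask whether some compressor preserves this guarantee, or a useful part of it.

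The answer is negative for the whole contractive class, under a mild boundedness condition. Our contributions are as follows.

- **Exact leakage.** For scale-equivariant compressors, we characterize which update profiles the server can tell apart. Secure aggregation reduces to shuffling the clients within blocks (Theorem 1).
- **A sharp law.** The number of hidden dimensions plus the number of blocks is at most the number of reals in a message. Hiding one more dimension costs one more real number of uplink (Theorem 1).
- **General compressors.** The bound on hidden dimensions survives without scale equivariance, and with bounded noise added before compression (Theorem 2).
- **Round complexity.** Polynomially many rounds suffice to expose every coordinate for deterministic quantizers, with no regularity assumption on the encoder (Theorem 3). For Top-$k$, an explicit procedure recovers all updates exactly (Theorem 4).

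Section II reviews earlier work and Section III defines the model. Section IV states the results with proof sketches, and Section V concludes. Full proofs are in the Appendix.

## II. Related Work

Secure aggregation [3] computes sums of encoded messages, so it is normally combined with linear sketches or linear decoders [4], [5]. The usual objection to nonlinear compressors is that they are hard to aggregate securely. We grant an ideal aggregator and show that its output already leaks.

Several attacks on secure aggregation are known. Table I lists the mechanism behind each. Ours uses identical broadcasts, a fixed cohort and arbitrary losses, and it disappears when compression is turned off.

**Table I. Sources of leakage under aggregation**

| Work | Mechanism | Compressors considered |
|---|---|---|
| Pasquini et al. [6] | Different models for different clients | None needed |
| Lam et al. [7] | Changing cohorts | None needed |
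| Fowl et al. [8] | Crafted networks | None needed |
| Kato et al. [9] | Observable sparsity patterns | Sparsifiers |
| **This paper** | **Shared predictor** | **General contractive** |

Sums of nonlinear features can be injective on multisets when the features may be designed or composed with arbitrary affine maps [10], [11]. Here the feature is chosen by the defender, and the server may only translate it. The closest mathematical work is that of Pinkus [12], who describes translation- and dilation-invariant function spaces through polynomial ideals. The first step of our proof of Theorem 1 uses that idea.

Lemma 1 below is an elementary relative of Marcinkiewicz's theorem. Theorem 3 uses the familiar principle that discrete-valued functions have heavy Fourier tails [13], together with a Turán-type estimate and the $\varepsilon$-net theorem [14]. To our knowledge, the leakage characterization, its relation to message size and the general round bound are new.

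## III. Framework

**Definition 1.** A *compression operator* is a possibly random Borel map $\mathcal C:\mathbb R^d\to\mathbb R^d$ such that, for some $\omega<1$ and all $u$,

$$\mathbb E\|\mathcal C(u)-u\|^2\le\omega\|u\|^2. \tag{2}$$

This is the class used in [1]. Unbiased compressors with bounded relative variance belong to it after rescaling.

**Definition 2.** Let $\mathcal M$ be a closed cone, not necessarily convex, containing all outputs of $\mathcal C$. The *message dimension* $k$ is the largest dimension of a convex subset of $\mathcal M$.

**Example 1.** If a message consists of finitely many bits and $k$ real coefficients, then $\mathcal M$ is a finite union of $k$-dimensional subspaces. This covers Top-$k$. We call $\mathcal C$ a *quantizer* if $\mathcal M$ is a finite union of rays, in which case $k=1$. Examples are scaled sign, rescaled QSGD, and Top-$k$ followed by uniform quantization with one scale.

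The server knows $\mathcal C$ and interacts with the clients as follows.

> **Algorithm 1: Probing a securely aggregated cohort**
>
> 1. Fix a model $x$, and let $g_n$ be the update of Client $n$ at $x$.
> 2. In each round, broadcast $x$ and a predictor $p$.
> 3. Each client submits $\mathcal C(g_n-p)$ to the aggregator.
> 4. The server receives only $S_g(p)$.

The clients behave exactly as in CAFe or CAFe-S. Being stateless, they cannot notice that $x$ is repeated. A client that remembers the previous model and checks that $p$ is the last model increment is no safer, because the server can first broadcast $x-p$.

**Definition 3.** Profiles $g,g'\in(\mathbb R^d)^N$ are *indistinguishable*, written $g\sim g'$, if $S_g(p)$ and $S_{g'}(p)$ have the same law for almost every $p$.

With independent Gaussian predictors, the empirical law of $(p,S_g(p))$ converges to a law that determines the class of $g$. This class is therefore what probing reveals in the limit. Without compression it is an affine space of dimension $(N-1)d$.

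## IV. Analysis

Throughout, $d\ge2$.

**Assumption 1 (Independent coins and bounded gain).** All clients use the same operator, with coins independent across clients and rounds. For some constant $\Gamma$, $\|\mathcal C(u)\|\le\Gamma\|u\|$ almost surely.

**Assumption 2 (Scale equivariance).** For $t>0$, $\mathcal C(tu)$ and $t\,\mathcal C(u)$ have the same law.

For deterministic operators, (2) gives $\Gamma=2$. The named compressors in Example 1 satisfy both assumptions.

### A. Exact leakage

**Theorem 1.** *Under Assumptions 1 and 2, there is a decomposition $\mathbb R^d=U_0\oplus U_1\oplus\dots\oplus U_m$, depending only on $\mathcal C$, with*

$$\boxed{\ \dim U_0+m\le k\ } \tag{3}$$

*and with the following property. For every $N$, every $g$ outside a finite union of hyperplanes, and every $g'$, we have $g\sim g'$ if and only if*

1. *$\sum_n g'_n=\sum_n g_n$, and*
2. *for each $j\ge1$, the $U_j$-components of $g'_1,\dots,g'_N$ are a permutation of those of $g_1,\dots,g_N$.*

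*Proof sketch.* Cumulants add across clients. By scale equivariance, indistinguishable profiles have equal power sums modulo the ideal of differential equations satisfied by these cumulants. Each primary component of the ideal, other than the one at the origin, forces a matching of clients. For generic profiles, the matchings agree within blocks. The compressor is additive across blocks, and (2) then produces a convex cone of dimension $\dim U_0+m$ inside $\mathcal M$. See Appendix A.

**Corollary 1.** *The sums determine the entire multiset $\{g_1,\dots,g_N\}$, for $g$ outside finitely many hyperplanes, in each of these cases:*

1. *any quantizer satisfying Assumptions 1 and 2, randomized or not;*
2. *best rank-$R$ approximation of $d_1\times d_2$ matrices, where $d_1,d_2\ge3$ and $1\le R<\min(d_1,d_2)$.*

**Remark 1 (Tightness).** Send $\ell$ coordinates unchanged. Split the rest into $m$ groups of size at least two, and apply scaled sign to each group. Then $k=\ell+m$. The $\ell$ coordinates enter only through their sum, and Corollary 1 applies to each group separately. Thus (3) holds with equality.

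### B. Compressors without scale equivariance

**Theorem 2.** *Suppose all clients use the same operator with independent coins, its message dimension is $k$, and for some $\omega<1$, $\sigma$ and $\Gamma$,*

$$\mathbb E\|\mathcal C(u)-u\|^2\le\omega\|u\|^2+\sigma^2,\qquad \|\mathcal C(u)\|\le\Gamma(1+\|u\|)\ \text{ a.s.}$$

*There is a subspace $L$ with $\dim L\le k$ such that, for every $N$ and almost every $g$, the set*

$$\{(P_{L^\perp}g'_1,\dots,P_{L^\perp}g'_N):g'\sim g\}$$

*has finitely many points in each ball.*

Here $P_{L^\perp}$ is the orthogonal projection. The hypotheses allow clients to add bounded noise, with a common law, before compressing.

*Proof sketch.* The statistics available to the server form a translation-invariant function space. Let $L$ consist of the directions in which its derivatives span a finite-dimensional space. Transversally to $L$, the statistics give local coordinates for any number of clients. Along $L$, the compressor has an injective linear scaling limit. See Appendix B.

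### C. Number of rounds

Call a quantizer *$K$-separated*, with $K\ge1$, if its distinct unit output directions are at distance at least $1/K$. If outputs are multiples of integer vectors with entries bounded by $q$, one can take $K=dq^2$.

**Theorem 3.** *Let $\mathcal C$ be a deterministic $K$-separated quantizer satisfying (2) and Assumption 2. Let the updates lie in a known finite subset $\mathcal X$ of the unit ball. For $\gamma,\beta\in(0,1)$, put*

$$P=\frac{NdK}{(1-\omega)\gamma\beta}.$$

*There is a server that uses $P^{O(1)}\log(2|\mathcal X|)$ i.i.d. predictors of expected norm $P^{O(1)}$ and tolerates errors of size $P^{-O(1)}$ in the sums. It outputs a profile $\hat g$ and vectors $\theta_1,\dots,\theta_d$, the latter drawn independently of the data. For every $g$, with probability at least $1-\beta$:*

1. *$\max_j|\langle\theta_j,x\rangle|\ge\|x\|$ for all $x$;*
2. *for each $j$, the sorted lists $(\langle\theta_j,g_n\rangle)_n$ and $(\langle\theta_j,\hat g_n\rangle)_n$ differ entrywise by at most $\gamma$.*

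All exponents are absolute. For 32-bit updates, $\log_2|\mathcal X|\le32d$. The encoder may be any Borel map, so deterministic devices such as hash-based dithering do not prevent the attack.

*Proof sketch.* A quantizer must jump in every direction, so a shift of length $h$ changes it by order at least $\sqrt h$ in $L^2$. Localizing it with a Gaussian window costs only order $h$. This gap forces a substantial amount of high-frequency energy. Two profiles with nearly equal responses must have matching projections on nearly all of those frequencies. See Appendix C.

**Theorem 4.** *Let $\mathcal C$ be Top-$k$, with $1\le k<d$ and ties broken toward lower indices. Let $g_n\in[-1,1]^d$ have distinct first coordinates. Suppose that for each $j\ge2$, the $N$ numbers $g_{n,j}-g_{n,1}$ are at least $\gamma$ apart, where $0<\gamma\le1$. Then a polynomial-time server recovers $\{g_1,\dots,g_N\}$ exactly in at most*

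$$(d-1)\big(4+N\lceil\log_2(6/\gamma)\rceil\big)$$

*rounds, using predictors with $\|p\|_\infty\le10$.*

*Proof sketch.* The predictor fills $k-1$ slots and makes two coordinates compete for the last one. Bisection moves the clients across this boundary one at a time. See Appendix D.

### D. Discussion of the theoretical results

By (3), a compressor that sends 1% as many reals as the model has parameters can keep at most 1% of the dimensions aggregated. Rounding to finitely many bits with one scale leaves no aggregated dimension at all.

Independence of the coins is essential. A linear sketch with a seed shared by all clients can satisfy (2) in expectation and reveals only a function of $\sum_n g_n$. Shared-seed linear sketches therefore offer a guarantee that no compressor covered by Theorem 1 with $k<d$ can match.

The results concern a server that chooses its predictors, with a fixed cohort and fixed updates. They make no claim about an honest run, and they do not affect the convergence statements of [1]. Theorems 1 and 2 give no round bound. The estimator in Theorem 3 uses exhaustive search, and its permutation may differ between coordinates. Polynomial-round recovery of whole updates for every deterministic quantizer is not proved here.

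## V. Conclusion

A shared predictor removes per-client state, but it also lets the server translate the input of a nonlinear map. We characterized what this reveals and showed that the surviving privacy is bounded, sharply, by the number of reals transmitted. Protection against such a server has to come from elsewhere, for example from shared linear sketches or from limits on repeated queries.

## Appendix: Proofs

For $\lambda\in\mathbb Q^d$ and $r\ge1$, let $\kappa_{r,\lambda}(u)$ be the $r$-th cumulant of $\langle\lambda,\mathcal C(u)\rangle$. These form a countable family of Borel functions of growth $O((1+\|u\|)^r)$. Their derivatives are taken as distributions. By independence, $g\sim g'$ implies

$$\sum_n\kappa(g_n-p)=\sum_n\kappa(g'_n-p)\quad\text{for a.e. }p \tag{4}$$

for every $\kappa$ in the family.

**Lemma 1.** *Two bounded real random variables with equal means and equal cumulants of all sufficiently large orders have the same law.*

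*Proof.* Their log moment generating functions are real-analytic and Lipschitz on $\mathbb R$. The difference is a polynomial near zero, hence everywhere. A Lipschitz polynomial is affine, and this one vanishes to first order at zero. ∎

We apply Lemma 1 to random vectors through their projections on all $\lambda\in\mathbb Q^d$.

### A. Proof of Theorem 1 and Corollary 1

Let $\bar{\mathcal C}(u)=\mathbb E\,\mathcal C(u)$. By Jensen's inequality,

$$\|\bar{\mathcal C}(u)-u\|\le\sqrt\omega\,\|u\|. \tag{5}$$

By Assumption 2, $\kappa_{r,\lambda}$ is positively homogeneous of degree $r$. Write $\ell_a(\theta)=\langle\theta,a\rangle$, and define the proper ideal

$$I=\{q\in\mathbb R[\theta_1,\dots,\theta_d]:q(\partial)\kappa_{r,\lambda}=0\text{ for all }r,\lambda\}.$$

**Step 1: the decomposition.** Let $\mathfrak m=(\theta_1,\dots,\theta_d)$. Take a minimal primary decomposition

$$I=Q_0\cap Q_1\cap\dots\cap Q_w.$$

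Here $Q_0$ is the $\mathfrak m$-primary component, or the whole ring if there is none. Fix $s\ge1$ with $\mathfrak m^s\subseteq Q_0$. For $i\ge1$, put

$$\mathfrak p_i=\sqrt{Q_i},\quad A_i=\{a:\ell_a\in Q_i\},\quad A'_i=\{a:\ell_a\in\mathfrak p_i\},\quad E_i=A_i^\perp.$$

Since $\mathfrak p_i\ne\mathfrak m$, the subspaces $A_i\subseteq A'_i$ are proper.

Call a partition of $\{1,\dots,w\}$ *independent* if the sums of the $E_i$ over its parts form a direct sum. The common refinement of two independent partitions is independent: group a vanishing sum by the first partition, and then use the second. Hence there is a finest independent partition. Let $F_1,\dots,F_m$ be the sums over its parts, and choose a complement $F_0$ of their direct sum. Set

$$U_j=\bigcap_{j'\ne j}F_{j'}^\perp .$$

Then $\mathbb R^d=\bigoplus_{j=0}^mU_j$, and the $U_j$-component $u^{(j)}$ of $u$ vanishes exactly when $u\perp F_j$.

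**Step 2: conditions 1 and 2 are necessary.** Let $g\sim g'$. Put $p=-u/t$ in (4) and use homogeneity. For every $t>0$,

$$\sum_n\kappa(u+tg_n)=\sum_n\kappa(u+tg'_n)\quad\text{for a.e. }u.$$

Pair both sides with a test function and differentiate $j$ times at $t=0$. This gives

$$\sum_n\ell_{g_n}^j-\sum_n\ell_{g'_n}^j\in I\qquad(j\ge1). \tag{6}$$

For $j=1$, this says that $\bar{\mathcal C}$ is a.e. constant on almost every line in direction $\sum_n(g_n-g'_n)$. By (5), this direction is zero. Condition 1 follows.

By Newton's identities, (6) gives

$$\prod_n(Z-\ell_{g_n})\equiv\prod_n(Z-\ell_{g'_n})\pmod I. \tag{7}$$

Excluding finitely many hyperplanes, we may assume that the $g_n$ are distinct modulo every $A'_i$. Fix $i\ge1$. Modulo $\mathfrak p_i$, (7) is an identity over an integral domain, so the roots agree. Thus there is a permutation $\pi_i$ with $g'_n-g_{\pi_i(n)}\in A'_i$.

Substituting $Z=\ell_{g'_n}$ in (7) gives $\prod_{n'}\ell_{g'_n-g_{n'}}\in Q_i$. Only the factor with $n'=\pi_i(n)$ lies in $\mathfrak p_i$. Since $Q_i$ is primary,

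$$g'_n-g_{\pi_i(n)}\in A_i. \tag{8}$$

Next consider any map $\tau:\{1,\dots,w\}\to\{1,\dots,N\}$ whose level sets are not an independent partition. Fix vectors $v_{n'}\in\sum_{\tau(i)=n'}E_i$, not all zero, with $\sum_{n'}v_{n'}=0$. Exclude the hyperplane $\sum_{n'}\langle v_{n'},g_{n'}\rangle=0$. There are finitely many such maps.

If $i\mapsto\pi_i(n)$ were one of these maps, (8) would give

$$\sum_{n'}\langle v_{n'},g_{n'}\rangle=\sum_{n'}\langle v_{n'},g'_n\rangle=0,$$

which was excluded. So its level sets are independent, and $\pi_i(n)$ is constant on each part of the finest independent partition. Together with (8), this proves condition 2.

**Step 3: the conditions are sufficient.** Let $q=\ell_a$ with $a\in U_0$, or let $q=\ell_a\ell_b$ with $a,b$ in two different spaces among $U_1,\dots,U_m$. Then $q\in Q_i$ for all $i\ge1$, so $\mathfrak m^sq\subseteq I$. Hence $q(\partial)\kappa_{r,\lambda}$ is a polynomial of degree less than $s$. It is also homogeneous of degree $r-\deg q$.

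It therefore vanishes when $r\ge s+2$. When $r=1$, it is constant for linear $q$ and zero for quadratic $q$. Consequently, for $r\in\mathcal R:=\{1\}\cup\{s+2,s+3,\dots\}$,

$$\kappa_{r,\lambda}(u)=\sum_{j=0}^m h_{r,\lambda,j}(u^{(j)})\quad\text{a.e., with }h_{r,\lambda,0}\text{ linear}. \tag{9}$$

Under conditions 1 and 2, identity (4) thus holds for all $r\in\mathcal R$. Lemma 1 gives $g\sim g'$.

**Step 4: proof of (3).** Split $U_0$ into lines. We obtain $\nu=\dim U_0+m$ nonzero summands across which (9) is additive. For a vector $u$ with components $u_1,\dots,u_\nu$, write $x_t=\sum_jt_ju_j$ for $t\in\mathbb R^\nu$.

By Fubini's theorem, we can fix $u$, with all $u_j\ne0$, such that each function $t\mapsto\kappa_{r,\lambda}(x_t)$ with $r\in\mathcal R$ is a.e. a sum of univariate functions. Its $j$-th partial derivative is a distribution in $t_j$ alone, homogeneous of degree $r-1\ge0$. Such a distribution is a linear combination of $(t_j)_+^{r-1}$ and $(t_j)_-^{r-1}$. Integrating, and using homogeneity to remove the constant, we get

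$$\kappa_{r,\lambda}(x_t)=\sum_jc_{r,\lambda,j}^{\operatorname{sgn}t_j}\,|t_j|^r \tag{10}$$

on a common set of full measure.

Let $Y_j^\pm$ be a subsequential weak limit of $\mathcal C(x_t)$ as $t\to\pm e_j$ within that set. These variables are uniformly bounded, so $Y_j^\pm$ has cumulants $c^\pm_{r,\lambda,j}$ for $r\in\mathcal R$. Take the $Y_j^\pm$ independent. By (10) and Lemma 1,

$$\mathcal C(x_t)\overset{\text{law}}{=}\sum_j|t_j|\,Y_j^{\operatorname{sgn}t_j}\quad\text{for a.e. }t. \tag{11}$$

Put $y_j=\frac12(\mathbb EY_j^+-\mathbb EY_j^-)$. Then $\frac12(\bar{\mathcal C}(x_t)-\bar{\mathcal C}(-x_t))=\sum_jt_jy_j$ a.e. By (5) and continuity,

$$\Big\|\sum_jt_jy_j-x_t\Big\|\le\sqrt\omega\,\|x_t\|\quad\text{for all }t.$$

Hence $y_1\wedge\dots\wedge y_\nu\ne0$. By multilinearity, there are signs $\epsilon_j$ and linearly independent points $z_j\in\operatorname{supp}Y_j^{\epsilon_j}$. By (11) and closedness, $\mathcal M$ contains every nonnegative combination of the $z_j$. Thus $\nu\le k$. ∎

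**Proof of Corollary 1.** For a quantizer, $k=1$. If $m=0$, then $\dim U_0=d\ge2$, contradicting (3). So $m=1$ and $U_0=0$.

For rank-$R$ approximation, $k<d$, so $w\ge1$. The operator is a.e. equivariant under $SO(d_1)\times SO(d_2)$. This group therefore preserves $I$ and permutes its associated primes. A connected Lie group has no proper subgroup of finite index, so it fixes each prime. Each $A'_i$ is then a proper invariant subspace. The action on $\mathbb R^{d_1\times d_2}$ is irreducible for $d_1,d_2\ge3$, so $A'_i=0$. Hence every $E_i$ is the whole space, $m=1$ and $U_0=0$. ∎

### B. Proof of Theorem 2

Let $\varphi$ be the standard Gaussian density. Let $V$ be the span of all translates of the functions $\kappa_{r,\lambda}*\varphi$. Its elements are real-analytic. By (4), $g\sim g'$ implies $\sum_nv(g_n)=\sum_nv(g'_n)$ for all $v\in V$. Define

$$L=\{a:\dim\partial_aV<\infty\},\qquad V_L=\{v\in V:\partial_av=0\ \ \forall a\in L\}.$$

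Then $L$ is a subspace, and $V_L$ is translation invariant and has finite codimension in $V$.

**Step 1: gradients span $L^\perp$.** For a subspace $W\subseteq V_L$ of finite codimension, let $D_W(x)=\{\nabla v(x):v\in W\}\subseteq L^\perp$. We claim that $D_W(x)=L^\perp$ a.e.

By analyticity, $\dim D_W(x)$ attains its maximum on an open set of full measure, and $D_W$ is continuous there. Choose $W_0$ for which this maximum is smallest. For any $W$, minimality gives $D_{W\cap W_0}=D_{W_0}$ a.e. Hence $D_W\supseteq D_{W_0}$ a.e.

Taking $W$ to be a translate of $W_0$ shows that, for each $y$, $D_{W_0}(x+y)=D_{W_0}(x)$ for a.e. $x$. By continuity, $D_{W_0}$ equals a fixed subspace $E$ a.e. If $a\perp E$, then $\partial_a$ annihilates $W_0$, so $a\in L$. Therefore $E=L^\perp$, proving the claim.

**Step 2: discreteness.** Apply the claim successively to the subspaces on which $\nabla v$ vanishes at the points already chosen. This gives $x_1,\dots,x_N$ such that $v\mapsto(\nabla v(x_n))_n$ maps $V_L$ onto $(L^\perp)^N$.

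We can therefore choose $N\dim L^\perp$ functions $v_i\in V_L$ so that the analytic map

$$F(y_1,\dots,y_N)=\Big(\sum_nv_i(y_n)\Big)_i,\qquad y_n\in L^\perp,$$

has a Jacobian determinant that is not identically zero. So $F$ is a local diffeomorphism off a null set, and preimages of null sets are null. By Sard's theorem, $F((P_{L^\perp}g_n)_n)$ is a regular value for a.e. $g$. Its fiber is closed and discrete, and it contains the set in the theorem.

**Step 3: $\dim L\le k$.** For $a\in L$, the space $\partial_aV$ is finite-dimensional and translation invariant, hence closed under $\partial_a$. By Cayley–Hamilton, some nonzero polynomial in $\partial_a$ annihilates $V$. Gaussian convolution is injective on tempered distributions, so the same polynomial annihilates every $\kappa_{r,\lambda}$.

Apply this to a basis of $L$. By Fubini's theorem, we can fix $u$ such that all these ordinary differential equations hold on $u+L$. Solving them gives

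$$\kappa_{r,\lambda}(u+a)=\sum_{\zeta\in\Theta}e^{\langle\zeta,a\rangle}q_{r,\lambda,\zeta}(a)\quad\text{for a.e. }a\in L. \tag{12}$$

The finite set $\Theta$ of complex exponents, and a bound $s\ge1$ on the degrees of the polynomials, do not depend on $r$ or $\lambda$.

Each summand of an exponential polynomial is a finite linear combination of translates of the whole sum. It therefore inherits the growth $O((1+\|a\|)^r)$. So only purely imaginary exponents occur, and $\deg q_{r,\lambda,\zeta}\le\min(r,s)$.

Fix $a\in L$. By Dirichlet's approximation theorem, choose $t_i\to\infty$ with $e^{t_i\langle\zeta,a\rangle}\to1$ for all imaginary $\zeta\in\Theta$. Choose $a_i=t_ia+o(1)$ at which all identities (12) hold. The variables $\mathcal C(u+a_i)/t_i$ are uniformly bounded and lie in $\mathcal M$. Their cumulants of order greater than $s$ tend to zero. Their means tend to $Ta$, where the linear map $T$ is the sum of the linear parts of the polynomials with $r=1$.

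By Lemma 1, every weak limit is the constant $Ta$. Hence $Ta\in\mathcal M$ and $\|Ta-a\|^2\le\omega\|a\|^2$. So $T$ is injective and $T(L)\subseteq\mathcal M$, which gives $\dim L\le k$. ∎

### C. Proof of Theorem 3

**Lemma 2.** *Suppose two sorted real lists $\alpha,\alpha'$ of length $N$ differ in some entry by more than $\gamma$. Let $\Omega=11N^2/\gamma$ and $E(s)=\sum_n(e^{is\alpha_n}-e^{is\alpha'_n})$. The average of $|E|^2$ over $[\Omega/(32N^3),\Omega]$ is at least $1/(256N^4)$.*

*Proof.* Split the $2N$ points into clusters at gaps larger than $b=\gamma/(2N)$. Clusters have diameter at most $\gamma-b$, so some cluster contains unequal numbers of points from the two lists. Let $\psi$ equal one on its convex hull and decay linearly to zero within distance $b$. Then $|\hat\psi(s)|\le\min\{\gamma,4/(bs^2)\}$. Fourier inversion and $|E|\le2N$ give

$$1\le\frac\gamma\pi\int_0^\Omega|E|+\frac{8N}{\pi b\Omega}\le\frac\gamma\pi\int_0^\Omega|E|+\frac12 .$$

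Thus $\Omega^{-1}\int_0^\Omega|E|\ge1/(8N^2)$. The omitted initial interval contributes at most $1/(16N^2)$. Cauchy–Schwarz finishes the proof. ∎

Below, $\lesssim$ hides a factor $P^{O(1)}$, and $\delta=1-\omega$. For $u\ne0$, let $a(u)=\mathcal C(u)/\|\mathcal C(u)\|$. Expanding (2) gives

$$\langle a(u),u\rangle\ge\sqrt\delta\,\|u\|,\qquad \tfrac\delta2\|u\|\le\|\mathcal C(u)\|\le2\|u\|. \tag{13}$$

**Step 1: jumps in every direction.** Set $H=4\sqrt{d/\delta}$, $\mu=\delta/(16H^2d)$ and $\varepsilon=\mu/20$. Let $\chi$ be the radial function that is zero up to radius $\varepsilon$, one beyond radius $2\varepsilon$, and linear in between. With $z\sim\mathcal N(0,I)$, put

$$\Phi(c)=\mathbb E\,(\chi a)(c+z).$$

For a unit vector $e$, Gaussian integration by parts gives $\|\partial_e\Phi\|\le1$ and $\|\partial_e^2\Phi\|\le2$. Also, $\Pr[\|c+z\|\le r]\le r^2/2$ for every $c$ and $r$, because $d\ge2$.

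By (13), $H\langle a(He+z),e\rangle\ge\sqrt\delta H-2\|z\|$. Hence

$$\langle\Phi(He),e\rangle\ge\sqrt\delta/2-2\varepsilon^2\ge\sqrt\delta/4 .$$

The same holds for $-e$. So some $c$ between $-He$ and $He$ has $\|\partial_e\Phi(c)\|\ge\sqrt\delta/(4H)$.

Let $G\succeq0$ have trace one. Applying the last bound to a top eigenvector of $G$ gives $\|c\|\le H$ with $\operatorname{tr}(G\,D\Phi(c)^\top D\Phi(c))\ge\mu$. By the minimax theorem, there is a finitely supported random center $c$, with $\|c\|\le H$, such that

$$\mathbb E\|\partial_e\Phi(c)\|\ge\mathbb E\|\partial_e\Phi(c)\|^2\ge\mu\quad\text{for every unit }e.$$

Let $\xi=c+z$ and $0<h\le\varepsilon/2$. By Taylor's theorem,

$$\mathbb E\|(\chi a)(\xi+he)-(\chi a)(\xi)\|\ge h\mu-h^2.$$

The change in $\chi$ contributes at most $(h/\varepsilon)\Pr[\|\xi\|\le3\varepsilon]\le h\mu/4$. So, with probability at least $h\mu/4$, we have $\|\xi\|>\varepsilon$ and $a(\xi+he)\ne a(\xi)$. On this event both outputs have norm at least $\delta\varepsilon/4$, and hence are at least $\delta\varepsilon/(4K)$ apart. Therefore, for some $J\gtrsim1$,

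$$\mathbb E\|\mathcal C(\xi+he)-\mathcal C(\xi)\|^2\ge Jh. \tag{14}$$

**Step 2: high frequencies.** Let $w_c$ be the square root of the density of $\mathcal N(c,I)$, and put $f_c=w_c\,\mathcal C$. Using the unitary Fourier transform, define

$$\rho(d\theta)=\mathbb E_c\|\hat f_c(\theta)\|^2\,d\theta.$$

There is $B\lesssim1$ such that, for all $\|x\|\le1$,

$$\mathbb E\|\mathcal C(\xi+x)\|^4\le B^4,\qquad \mathbb E_c\|f_c(\cdot+x)-w_c\,\mathcal C(\cdot+x)\|_{L^2}^2\le B^2\|x\|^2. \tag{15}$$

For the second bound, integrate $\nabla w_c(v)=-\frac12(v-c)w_c(v)$ along the shift. By (13), the left side is at most $\mathbb E[\langle z,x\rangle^2(\|\xi\|+1)^2]$. Note also that $\delta^2/2\le\rho(\mathbb R^d)\le B^2$.

For $h\le h_0:=\min\{\varepsilon/2,J/(4B^2)\}$, Plancherel's theorem, (14) and (15) give

$$\int\min\{h^2\langle\theta,e\rangle^2,4\}\,d\rho\ge(\sqrt{Jh}-Bh)^2\ge Jh/4.$$

Let $\Lambda_0\ge6$ be chosen later. Put $h=\min\{h_0,J/(8B^2\Lambda_0^2)\}$, and let $\mathcal S$ be the set of numbers $2^i\Lambda_0<2/h$ with $i\ge0$. The last integral is at most

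$$\frac{Jh}8+\sum_{\Lambda\in\mathcal S}4h^2\Lambda^2\,\rho\{|\langle\theta,e\rangle|\ge\Lambda\}.$$

Since $\sum_{\Lambda\in\mathcal S}\Lambda<4/h$, every unit $e$ has a scale $\Lambda\in\mathcal S$ with

$$\rho\{|\langle\theta,e\rangle|\ge\Lambda\}\ge\frac J{128\Lambda}. \tag{16}$$

**Step 3: the estimator.** Put $\gamma'=\gamma/d$ and $\Omega=11N^2/\gamma'$, and require $\Lambda_0\ge\Omega$. Define

$$I_\Lambda=\Big[\frac{\Omega}{32N^3\Lambda},\frac\Omega\Lambda\Big]\subset(0,1],$$

and let $t_*$ be the smallest left endpoint over $\Lambda\in\mathcal S$.

In each round, draw $\xi$, draw $t$ uniformly from $[t_*,1]$, and broadcast $p=-\xi/t$. By equivariance, $tS_g(p)=\sum_n\mathcal C(\xi+tg_n)$. Suppose the sums are observed within error $\eta$. Output any $\hat g\in\mathcal X^N$ that fits all observations within $\eta$. The true profile is one such choice.

Use $\lceil\eta^{-2}\ln(3|\mathcal X|^N/\beta)\rceil$ rounds. By a union bound, with probability at least $1-\beta/3$, every profile that fits satisfies $\Pr_p[\|S_g(p)-S_{\hat g}(p)\|>2\eta]\le\eta^2$. Cauchy–Schwarz and (15) then give

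$$\mathbb E_{\xi,t}\|tS_g(p)-tS_{\hat g}(p)\|^2\le4\eta^2+4N^2B^2\eta\le t_*^3, \tag{17}$$

where we set $\eta=t_*^3/(4+4N^2B^2)$.

Each $I_\Lambda$ has probability at least $t_*$. Conditioned on $t\in I_\Lambda$, the expectation in (17) is thus at most $t_*^2\le(\Omega/\Lambda)^2$. By Plancherel's theorem and (15),

$$\int\mathbb E_{t\in I_\Lambda}\Big|\sum_n\big(e^{it\langle\theta,g_n\rangle}-e^{it\langle\theta,\hat g_n\rangle}\big)\Big|^2d\rho\le\frac{(1+2NB)^2\Omega^2}{\Lambda^2}.$$

Call $\theta$ *bad at scale $\Lambda$* if the sorted projections of $g$ and $\hat g$ on $\theta/\Lambda$ differ somewhere by more than $\gamma'$. Lemma 2, with $s=t\Lambda$, yields

$$\rho\{\theta\text{ bad at scale }\Lambda\}\lesssim\Lambda^{-2}. \tag{18}$$

The hidden factor does not depend on $\Lambda_0$.

**Step 4: the basis.** We use the $\varepsilon$-net theorem [14] in the following form. For any probability measure on $\mathbb R^d$, a sample of size $O((d/a)\log(2/(ab)))$ meets every halfspace of measure at least $a$, except with probability $b$.

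For each $\Lambda\in\mathcal S$, draw $n_\Lambda\lesssim\Lambda\log\Lambda$ fresh samples from normalized $\rho$. This suffices to meet every halfspace of $\rho$-mass at least $J/(256\Lambda)$, except with probability $\beta/\Lambda$. These failure probabilities sum to at most $\beta/3$.

Let $\Theta$ consist of all samples, each divided by its scale. By (16), $\max_{\theta\in\Theta}|\langle\theta,x\rangle|\ge\|x\|$ for all $x$. By (18), the probability that some sample is bad is

$$\lesssim\sum_{\Lambda\in\mathcal S}\frac{\log\Lambda}{\Lambda}\lesssim\frac{\log\Lambda_0}{\Lambda_0}.$$

This is at most $\beta/3$ for a suitable $\Lambda_0=P^{O(1)}$. With this choice, $1/h$, $1/t_*$ and $1/\eta$ are all $P^{O(1)}$.

Finally, choose $d$ elements of $\Theta$ with largest absolute determinant. By Cramer's rule, every element of $\Theta$ is a combination of them with coefficients in $[-1,1]$. Multiplying them by $d$ gives vectors $\theta_1,\dots,\theta_d$ with both required properties. ∎

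### D. Proof of Theorem 4

Fix $j\ge2$ and a set of $k-1$ coordinates outside $\{1,j\}$. For $\tau\in[-3,3]$ and $b\in\{4,5\}$, let $-p$ equal $10$ on that set, $b+\tau/2$ on coordinate $1$, $b-\tau/2$ on coordinate $j$, and zero elsewhere.

In $g_n-p$, the $k-1$ fixed coordinates are at least $9$. Coordinates $1$ and $j$ lie in $[1.5,7.5]$, and all others have magnitude at most $1$. The last slot therefore goes to coordinate $1$ for the clients in

$$A(\tau)=\{n:g_{n,j}-g_{n,1}\le\tau\},$$

and to coordinate $j$ for the rest. Thus

$$S_g(p)_1=\sum_{n\in A(\tau)}\big(g_{n,1}+b+\tfrac\tau2\big),\qquad S_g(p)_j=\sum_{n\notin A(\tau)}\big(g_{n,j}+b-\tfrac\tau2\big).$$

The two values of $b$ reveal $|A(\tau)|$, and hence both partial sums of update coordinates.

Query $\tau=\pm3$, and repeatedly bisect each interval over which $|A(\tau)|$ increases by at least two. At most $N/2$ intervals are bisected per level, and at most $\lceil\log_2(6/\gamma)\rceil$ levels are needed. This takes at most $4+N\lceil\log_2(6/\gamma)\rceil$ rounds.

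Each final interval contains at most one client. Differences of the partial sums across it give that client's pair $(g_{n,1},g_{n,j})$ exactly. Repeat for $j=2,\dots,d$, and join the pairs by their distinct first coordinates. ∎

## References

[1] T. Ortega, C.-Y. Huang, X. Li and H. Jafarkhani, "Communication compression for distributed learning with aggregate and server-guided feedback," arXiv:2512.22623, 2025.

[2] P. Richtárik, I. Sokolov and I. Fatkhullin, "EF21: A new, simpler, theoretically better, and practically faster error feedback," *NeurIPS*, 2021.

[3] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," *ACM CCS*, 2017.

[4] K. Prasad et al., "Reconciling security and communication efficiency in federated learning," arXiv:2207.12779, 2022.

[5] A. Gascón, P. Kairouz, Z. Sun and A. T. Suresh, "Federated heavy hitter recovery under linear sketching," arXiv:2307.13347, 2023.

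[6] D. Pasquini, D. Francati and G. Ateniese, "Eluding secure aggregation in federated learning via model inconsistency," *ACM CCS*, 2022.

[7] M. Lam, G.-Y. Wei, D. Brooks, V. J. Reddi and M. Mitzenmacher, "Gradient disaggregation: Breaking privacy in federated learning by reconstructing the user participant matrix," *ICML*, 2021.

[8] L. Fowl, J. Geiping, W. Czaja, M. Goldblum and T. Goldstein, "Robbing the Fed: Directly obtaining private data in federated learning with modified models," *ICLR*, 2022.

[9] F. Kato, Y. Cao and M. Yoshikawa, "Olive: Oblivious federated learning on trusted execution environment against the risk of sparsification," *PVLDB*, 2023.

[10] M. Zaheer et al., "Deep sets," *NeurIPS*, 2017.

[11] T. Amir, S. Gortler, I. Avni, R. Ravina and N. Dym, "Neural injective functions for multisets, measures and graphs via a finite witness theorem," *NeurIPS*, 2023.

[12] A. Pinkus, "TDI-subspaces of $C(\mathbb R^d)$ and some density problems from neural networks," *J. Approx. Theory*, 1996.

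[13] J. Bourgain, "On the distribution of the Fourier spectrum of Boolean functions," *Israel J. Math.*, 2002.

[14] D. Haussler and E. Welzl, "$\varepsilon$-nets and simplex range queries," *Discrete Comput. Geom.*, 1987.
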